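\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}
\title{An Exact Computational Threshold for Proper Agnostic Learning of a Single Neuron}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how well a single neuron $\sigma(w^Tx)$ can be fitted to arbitrary data under the squared error in polynomial time. Known algorithms reach a constant multiple of the optimal error when the activation is bi-Lipschitz, and the order of its square root when the activation is only monotone and Lipschitz. However, the known hardness results do not match these guarantees. In this paper, we determine the best error that a polynomial-time proper learner can guarantee, with no gap in the constants. The result covers the ReLU, leaky ReLU, sigmoid, tanh, softplus and ELU, every value of the optimal error, and every bound on the second moment of the optimal linear score. The threshold is the value of a variational problem in scalar random variables. It is attained by solving a semidefinite program and then fitting the neuron in a random plane, and improving on it by any positive constant is NP-hard. For the leaky ReLU with slope ratio $\kappa$, the best previous approximation factor was $\kappa$. We show that the optimal factor is of order $\kappa$, is strictly below $(\kappa+1)^2/(4\kappa)$, which is the limit of convex surrogate losses, and equals $1+(1+o(1))(\kappa-1)^2/(16-2\pi)$ as $\kappa\to1$.
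\end{abstract}

\section{Introduction}\label{sec:intro}
Fitting a single neuron, or generalized linear model, under the squared error is one of the basic nonconvex problems of learning theory \cite{auer,kakade,frei,gollakota}. When the conditional mean of the label follows the model, the problem is solved by minimizing a convex surrogate called the matching loss \cite{auer,kakade}. In the agnostic setting, the labels are arbitrary and the learner is compared with the error $\OPT$ of the best neuron. Error $O(\OPT)+\epsilon$ is attainable for many activations under structured input distributions \cite{dktz,wang}, but the guarantees are weaker for general inputs. Frei, Cao and Gu \cite{frei} show that gradient descent reaches $O(\OPT)+\epsilon$ for strictly increasing activations, and they give an $O(\sqrt{\OPT})+\epsilon$ bound for the ReLU under a nondegeneracy condition. Gollakota, Gopalan, Klivans and Stavropoulos \cite{gollakota} obtain $\kappa\OPT+\epsilon$ when the slopes of the activation vary by a factor of at most $\kappa$. They also obtain $O(\sqrt{b\OPT})+\epsilon$ for monotone Lipschitz activations, where $b$ bounds the second moment of the linear score, even when the activation is unknown. On the negative side, training a sigmoid or a ReLU is NP-hard \cite{sima,goel}, and cryptographic assumptions exclude constant approximation factors for such activations \cite{dkmr}. However, these results do not say which error is attainable. The problem of finding tight bounds together with matching algorithms is raised in \cite{gollakota} for single-index models. To our knowledge, it has remained open even for a known activation such as the leaky ReLU.

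In this paper, we solve this problem for a known activation and proper learners, i.e., learners that return a weight vector. We define a function $\Psi(c,b)$ from the activation and the label range alone. Whenever some neuron has error at most $c$ and score second moment at most $b$, our algorithm reaches the error $\Psi(c,b)+\epsilon$ in polynomial time. No polynomial-time proper learner can guarantee $\Psi(c,b)-\epsilon$ unless $\mathrm{NP}=\mathrm{RP}$. The two bounds meet for the following reason. A convex program can find a mean and a variance for the score of each example, and a Gaussian weight vector reproduces these two moments. On the hard instances, the central limit theorem makes the scores nearly Gaussian for every weight vector that does not encode a solution of an NP-hard problem.

Our methods have precedents in the theory of approximation algorithms. The idea of turning a solution of a semidefinite relaxation into a hardness gadget is due to Raghavendra \cite{ragh}, who uses it for constraint satisfaction under the Unique Games Conjecture. Gaussian rounding is matched by a central limit argument for two geometric problems in \cite{kns,dtv}, and moment matching is used for the hardness of proper learning in \cite{fgrw}. We take the form of the reduction from Smooth Label Cover, including its decoding step, from \cite{grsw,brs}. Our contributions are the relaxation and the planar rounding for a neuron, the proof that they are exactly optimal for each activation, and the evaluation of the threshold.

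We state the problem, the threshold and the algorithm in Section~\ref{sec:problem}. The matching upper and lower bounds are proved in Section~\ref{sec:analysis}. In Section~\ref{sec:examples}, we evaluate the threshold for common activations. We close with the questions that remain open.

\section{Problem Description}\label{sec:problem}
We fix a nondecreasing $1$-Lipschitz activation $\sigma:\R\to\R$, and a compact label interval $\cY$ of length $Y>0$ that contains $\sigma(0)$. Constants, including those in $O(\cdot)$, may depend on $\sigma$ and $\cY$. We assume that, given $h>0$, one can compute in time $\mathrm{poly}(1/h)$ a continuous piecewise linear function $\sigma_h$, with finitely many pieces and rational coefficients, such that $|\sigma-\sigma_h|\le h$ on $\R$. This holds for the ReLU, the leaky ReLU with a rational slope, the sigmoid, tanh, softplus and ELU.

The learner receives independent rational samples $(x,y)$ from an arbitrary distribution with $x\in\R^d$, $\|x\|\le1$ and $y\in\cY$. For $w\in\R^d$, let
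\[
L(w)=\E\big(\sigma(w^Tx)-y\big)^2,\qquad M(w)=\E(w^Tx)^2 .
\]
The learner returns a vector $\hat w\in\R^d$ of any norm. It competes with the vectors $w^*$ satisfying $\|w^*\|\le B$, where $B\geq1$ is a given integer, and we write $\OPT=\min_{\|w^*\|\le B}L(w^*)$. The bound $B$ enters only the sample size and the running time. Training on a given list of examples is the special case in which the distribution is uniform on that list.

We next define the threshold. A \emph{template} $T$ is a finite set of types $i$. Each type has a rational weight $q_i\ge0$, with $\sum_iq_i=1$, a label $y_i\in\cY$, and a random variable $Z_i$ that takes finitely many rational values with rational probabilities. Let $m_i$ and $s_i$ be the mean and the standard deviation of $Z_i$, and let $G$ be a standard Gaussian variable. We set
\begin{align*}
c(T)&=\sum_iq_i\,\E\big(\sigma(Z_i)-y_i\big)^2, & b(T)&=\sum_iq_i\,\E Z_i^2,\\
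S_T(\lambda,t)&=\sum_iq_i\,\E\big(\sigma(\lambda m_i+ts_iG)-y_i\big)^2, & g(T)&=\inf_{\lambda,t\in\R}S_T(\lambda,t).
\end{align*}
Thus, $c(T)$ is the error of the scores $Z_i$, and $g(T)$ is the least error of Gaussian scores whose means and standard deviations are proportional to theirs. For $c,b>0$, the threshold is
\begin{equation}\label{eq:psi}
\Psi(c,b)=\sup\{g(T):\ c(T)\le c,\ b(T)\le b\}.
\end{equation}
It is nondecreasing in both arguments, and the choice $\lambda=t=0$ shows that $\Psi\le Y^2$.

Templates can be mixed with rational weights. The quantities $c(T)$, $b(T)$ and $S_T$ are linear under mixing, so that $g((1-\eta)T+\eta T')\ge(1-\eta)g(T)$. We use two particular templates. The \emph{null} template has one type, with $Z=0$ and label $\sigma(0)$. Mixing with it gives $\Psi(\theta c,\theta b)\ge\theta\Psi(c,b)$ for $0<\theta\le1$, and hence
\begin{equation}\label{eq:cont}
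\Psi(c+\epsilon,b+\epsilon)\le\Big(1+\frac{\epsilon}{\min\{c,b\}}\Big)\Psi(c,b).
\end{equation}
The \emph{anchor} template $T_0$ has two types of weight $1/2$, with $Z=1+\xi$ and $Z=-1+\xi$, where $\xi$ is a uniform sign. Both labels are $\sigma(0)$, so that $c(T_0)\le b(T_0)=2$. If $\sigma$ is unbounded, then one of the two outer pieces of $\sigma_1$ has a nonzero slope. In that case, there are constants $C_1,C_2>0$ such that
\begin{equation}\label{eq:anchor}
\E\big(\sigma(X)-y\big)^2\ge C_1\E X^2-C_2
\end{equation}
for every symmetric random variable $X$ and every $y\in\cY$. In particular, $S_{T_0}(\lambda,t)\ge C_1(\lambda^2+t^2)-C_2$.

We now describe the algorithm. Given a sample $(x_i,y_i)_{i=1}^n$ and a step $h$ with $1/h$ an integer, let $\Gamma=h\mathbb{Z}\cap[-B,B]$. For a budget $b$, we consider the following semidefinite program. Its variables are a vector $\bar w$, a symmetric matrix $W$ and probability vectors $p_1,\dots,p_n$ on $\Gamma$:
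\begin{equation}\label{eq:sdp}
\begin{aligned}
\text{minimize}\quad&\frac1n\sum_{i=1}^n\sum_{z\in\Gamma}p_i(z)\big(\sigma_h(z)-y_i\big)^2\\
\text{subject to}\quad&W\succeq\bar w\bar w^T,\qquad \operatorname{tr}W\le B^2,\qquad \frac1n\sum_{i=1}^n\sum_{z\in\Gamma}p_i(z)z^2\le b,\\
&\Big|\sum_{z\in\Gamma}p_i(z)z-\bar w^Tx_i\Big|\le h^2,\qquad
\Big|\sum_{z\in\Gamma}p_i(z)z^2-x_i^TWx_i\Big|\le h^2\qquad(1\le i\le n).
\end{aligned}
\end{equation}
Candidate weight vectors are compared through
\[
F(w)=\frac1n\sum_{i=1}^n\big(\sigma_h(w^Tx_i)-y_i\big)^2+\gamma\|w\|^2 .
\]
The complete procedure is given in Table~\ref{tab:alg}.

\begin{table}[h]
\centering
\begin{tabular}{|l|}
\hline
{\bf The Random Plane Algorithm:}\\
\hline
{\bf Parameters:} accuracy $\eta$, grid step $h$, sample size $n$, number of trials $N$;\\
\quad $\gamma=0$ if $\sigma$ is bounded, and $\gamma=\eta^2/B^2$ otherwise.\\
{\bf Inputs:} the sample $(x_i,y_i)_{i=1}^n$ and the bound $B$.\\
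{\bf Output:} a weight vector $\hat w$.\\
\hline
for $b=h,2h,\dots,B^2+h$\\
\quad find a rational feasible point $(\bar w,W,p)$ of \eqref{eq:sdp} whose value is within $h$ of the optimum\\
\quad repeat $N$ times\\
\qquad draw $v\sim\mathcal N(0,W-\bar w\bar w^T)$\\
\qquad record a minimizer of $F$ over the plane $\{\lambda\bar w+tv:\ \lambda,t\in\R\}$\\
return the recorded vector with the smallest value of $F$\\
\hline
\end{tabular}
\caption{The proper learner that attains the threshold $\Psi$.}
\label{tab:alg}
\end{table}

\section{A Worst-Case Analysis}\label{sec:analysis}
In this section, we first bound the error of the algorithm by $\Psi$. We then prove that no efficient proper learner has a better guarantee at any point $(c,b)$.\\

\noindent{\bf Theorem 1:} For any $\epsilon,\delta\in(0,1)$, the parameters in Table~\ref{tab:alg} can be chosen so that, with probability at least $1-\delta$,
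\begin{equation}\label{eq:upper}
L(\hat w)\le\Psi\big(L(w^*)+\epsilon,\ M(w^*)+\epsilon\big)+\epsilon\qquad\text{for all }\|w^*\|\le B .
\end{equation}
The sample size is polynomial in $d$, $B$, $1/\epsilon$ and $\log(1/\delta)$. The running time is polynomial in these quantities and in the bit length of the sample.\\

Suppose that some $w^*$ with $\|w^*\|\le B$ has $L(w^*)\le c$ and $M(w^*)\le b$. By \eqref{eq:cont}, running the algorithm with a smaller accuracy parameter gives the error $\Psi(c,b)+\epsilon$. The algorithm never evaluates $\Psi$. Instead, the solution of \eqref{eq:sdp} defines a template, and the planar search does at least as well, on average, as the infimum defining $g$ for that template.\\

\noindent{\bf Proof:} Let $\eta$ be rational and of the order of a small constant multiple of $\epsilon$. Let $h$ be of the order of a small constant multiple of $\eta/B^2$. We write $L_n$ and $M_n$ for the empirical versions of $L$ and $M$.

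We first bound the value of the program. Fix $w^*$ with $\|w^*\|\le B$. Take $\bar w=w^*$ and $W=w^*w^{*T}$, and let $p_i$ be the law of the unbiased random rounding of $w^{*T}x_i$ to its neighbors in $\Gamma$. This rounding preserves the mean and adds at most $h^2/4$ to the second moment. The point is therefore feasible for one of the budgets $b\le M_n(w^*)+2h$ tried by the algorithm. All residuals are $O(B)$, so its objective value is at most $L_n(w^*)+O(Bh)$. From now on, $(\bar w,W,p)$ denotes the point that the algorithm finds for this budget. Its objective value obeys the same bound.

We next turn this point into a template. Put
\[
m_i=\bar w^Tx_i,\qquad s_i^2=x_i^T(W-\bar w\bar w^T)x_i ,
\]
and let $U_i\sim p_i$ have mean $\mu_i$ and variance $\nu_i^2$. Since $|m_i|,|\mu_i|\le B$, the constraints give
\[
|\mu_i-m_i|\le h^2,\qquad|\nu_i^2-s_i^2|\le3Bh^2 .
\]
Choose a rational $\theta_i\in[0,1]$ with $0\le s_i^2-\theta_i^2\nu_i^2\le3Bh^2$, taking $\theta_i=1$ when $\nu_i\le s_i$. Let $E_i$ be an independent symmetric variable on $\{-1,0,1\}$ with variance $s_i^2-\theta_i^2\nu_i^2$, and define
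\[
Z_i=m_i+\theta_i(U_i-\mu_i)+E_i .
\]
This variable has rational values and probabilities. Its mean is exactly $m_i$ and its variance is exactly $s_i^2$. Since $(1-\theta_i)^2\nu_i^2\le(1-\theta_i^2)\nu_i^2\le6Bh^2$, we also have $\E(Z_i-U_i)^2\le10Bh^2$. Let $T$ be the template with weights $1/n$, labels $y_i$ and variables $Z_i$. The triangle inequality in $L^2$ and the Lipschitz property of $\sigma$ give
\begin{equation}\label{eq:template}
c(T)\le L_n(w^*)+O(B^2h)\le L_n(w^*)+\eta,\qquad b(T)\le M_n(w^*)+\eta .
\end{equation}
For fixed $\lambda$ and $t$, the score $(\lambda\bar w+tv)^Tx_i$ has the law of $\lambda m_i+ts_iG$. Hence,
\begin{equation}\label{eq:round}
\E_v\,L_n(\lambda\bar w+tv)=S_T(\lambda,t),\qquad \E_v\|\lambda\bar w+tv\|^2\le(\lambda^2+t^2)B^2 .
\end{equation}

Let $\Psi^*=\Psi(L_n(w^*)+3\eta,M_n(w^*)+3\eta)$. We claim that some pair $(\lambda,t)$, which depends only on $T$, satisfies
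\begin{equation}\label{eq:pair}
S_T(\lambda,t)+\gamma(\lambda^2+t^2)B^2\le\Psi^*+O(\eta).
\end{equation}
If $\sigma$ is bounded, then $\gamma=0$, and by \eqref{eq:template} any pair with $S_T(\lambda,t)\le g(T)+\eta$ will do. If $\sigma$ is unbounded, let $T'=(1-\eta)T+\eta T_0$. Then $g(T')\le\Psi^*$ by \eqref{eq:template}, and we choose a pair with $S_{T'}(\lambda,t)\le g(T')+\eta\le Y^2+1$. The anchor part of $S_{T'}$ and \eqref{eq:anchor} give $\lambda^2+t^2=O(1/\eta)$, so the second term in \eqref{eq:pair} is $O(\eta)$. The other part gives $S_T(\lambda,t)\le(\Psi^*+\eta)/(1-\eta)$. This proves \eqref{eq:pair}.

Replacing $\sigma$ with $\sigma_h$ changes $\sqrt{L_n(w)}$ by at most $h$. Thus, each of the two quantities $F(w)$ and $L_n(w)+\gamma\|w\|^2$ is at most $1+h$ times the other, plus $2h$. It follows from \eqref{eq:round} and \eqref{eq:pair} that
\[
\E_vF(\lambda\bar w+tv)\le\Psi^*+O(\eta)=O(1).
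\]
Since $F\ge0$, Markov's inequality shows that $F(\lambda\bar w+tv)$ is at most its mean plus $\eta$ with probability $\Omega(\eta)$. Take $N=O(\eta^{-1}\log(B/(h\delta)))$. Then, with probability at least $1-\delta/2$, this happens in at least one trial for every budget. Minimizing over the plane can only lower $F$. On this event, for all $w^*$ simultaneously,
\begin{equation}\label{eq:emp}
L_n(\hat w)+\gamma\|\hat w\|^2\le\Psi^*+O(\eta).
\end{equation}

We now pass from the sample to the distribution. By the Rademacher bound for linear classes and the contraction inequality \cite{bm}, a sample of size $\mathrm{poly}(B/\eta)\log(2/\delta)$ gives $|L_n-L|\le\eta$ and $|M_n-M|\le\eta$ uniformly on a ball of radius $O(B/\eta)$, with probability at least $1-\delta/4$. This ball contains every $w^*$. If $\sigma$ is unbounded, it also contains $\hat w$, by \eqref{eq:emp}. If $\sigma$ is bounded, the functions $\sigma(w^Tx)$ form a bounded class of pseudo-dimension at most $d$. A polynomial sample then gives $|L_n-L|\le\eta$ on all of $\R^d$, with probability at least $1-\delta/4$ \cite{ab}. In both cases, \eqref{eq:emp} yields \eqref{eq:upper}.

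It remains to bound the running time. The feasible set of \eqref{eq:sdp} is convex and polynomially bounded. Within its affine hull, it contains a ball of inverse polynomial radius: take $\bar w=0$, let $W$ be a small multiple of the identity, and let each $p_i$ be the point mass at $0$ mixed with a small uniform component. The ellipsoid method therefore finds the required point in polynomial time \cite{gls}. In the planar problem, consider the lines on which a score $\lambda\bar w^Tx_i+tv^Tx_i$ equals a breakpoint of $\sigma_h$. They divide the plane into polynomially many convex cells. On each cell, $F$ is a nonnegative convex quadratic function of $(\lambda,t)$, which can be minimized exactly.

Finally, $v$ can be drawn with finite precision. Write $W-\bar w\bar w^T=\sum_k\omega_ku_ku_k^T$ with rational $\omega_k\ge0$ and $u_k$, and draw the coefficient of $u_k$ with root mean square error at most $\iota\sqrt{\omega_k}$. This perturbs $v^Tx_i$ by at most $\iota\sqrt d\,s_i$ in $L^2$. For an inverse polynomial $\iota$, the expectations used above change by at most $\eta$. For unbounded $\sigma$, this is because $\lambda^2+t^2=O(1/\eta)$. For bounded $\sigma$, it is because the distribution function of each score changes by a uniformly small amount and the loss has bounded variation. $\Box$\\

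The following theorem shows that every template can be converted into a hard learning problem.\\

\noindent{\bf Theorem 2:} Fix $c,b,\epsilon>0$. There is a polynomial-time reduction that maps a 3SAT formula to a list of rational examples, with $\|x\|\le1$ and $y\in\cY$, whose uniform distribution has the following properties.
\begin{itemize}
\item If the formula is satisfiable, some $w^*$ with $\|w^*\|=O(\sqrt d)$ has $L(w^*)\le c$ and $M(w^*)\le b$.
\item Otherwise, $L(w)\ge\Psi(c,b)-\epsilon$ for every $w\in\R^d$.
\end{itemize}
Here, the constants may also depend on $c$, $b$ and $\epsilon$.\\

Suppose that a polynomial-time proper learner reaches the error $\Psi(c,b)-2\epsilon$ with probability $2/3$ whenever such a $w^*$ exists. We could run it on the list, evaluate its output using $\sigma_h$, and thereby decide 3SAT with one-sided error. Hence, unless $\mathrm{NP}=\mathrm{RP}$, the guarantee of Theorem~1 cannot be improved by any positive constant at any $(c,b)$, even if the output may have an arbitrarily large norm.\\

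\noindent{\bf Proof:} We use the hardness of Smooth Label Cover \cite{grsw}, as stated in \cite{brs}. An instance consists of a regular graph $(V,E)$ and a map $\pi_{e,v}:[R]\to[R']$ for each edge $e$ and each endpoint $v$ of $e$. A labeling $j:V\to[R]$ satisfies the edge $e=\{u,v\}$ if $\pi_{e,u}(j(u))=\pi_{e,v}(j(v))$. The cited result is as follows. For every $\zeta>0$, there is an integer $D=D(\zeta)$ such that, for every $\beta>0$, there are constants $R,R'$ for which it is NP-hard to distinguish fully satisfiable instances from instances in which no labeling satisfies more than a fraction $\zeta$ of the edges. This holds for instances with three further properties:
\begin{enumerate}
\item[(a)] every preimage $\pi_{e,v}^{-1}(k)$ has at most $D$ elements;
\item[(b)] for every $v$ and all $j\ne j'$, a uniformly random edge $e$ at $v$ has $\pi_{e,v}(j)=\pi_{e,v}(j')$ with probability at most $\beta$;
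\item[(c)] for any constant $\phi>0$, every set of at least $\phi|V|$ vertices spans at least $\phi^2|E|/2$ edges.
\end{enumerate}

We first choose a template. Start with a near maximizer in \eqref{eq:psi}, and mix in a small amount of the null template so that both constraints become strict. Then mix in a smaller amount of $T_0$. Finally, move the labels to nearby rational points of $\cY$, keeping the two anchor labels equal. Moving the labels by at most $\eta$ changes $\sqrt{c(T)}$ and $\sqrt{g(T)}$ by at most $\eta$. We thus obtain a template $T$ with rational labels, in which the anchor types have positive weight, such that
\[
c(T)\le c,\qquad b(T)\le b,\qquad g(T)\ge\Psi(c,b)-\epsilon/2 .
\]
Let $\ell_i(z)=(\sigma(z)-y_i)^2$, and let $\xi_{i,1},\dots,\xi_{i,R}$ be independent copies of $Z_i-m_i$. For $\lambda\in\R$ and $a\in\R^R$, define
\[
\Phi(\lambda,a)=\sum_iq_i\,\E\,\ell_i\Big(\lambda m_i+\sum_{j=1}^Ra(j)\xi_{i,j}\Big).
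\]
If $a$ is a coordinate vector, then $\Phi(1,a)=c(T)$. We call $a$ \emph{$\tau$-regular} if $\|a\|_\infty\le\tau\|a\|$; this includes $a=0$. We claim that there is a $\tau>0$, which does not depend on $R$, such that
\begin{equation}\label{eq:regular}
\Phi(\lambda,a)\ge g(T)-\epsilon/4\qquad\text{for all $\lambda$ and all $\tau$-regular $a$.}
\end{equation}

To prove the claim, put $t=\|a\|$. Over the two anchor types, the score is symmetric and has second moment $\lambda^2+t^2$. If $\sigma$ is unbounded, \eqref{eq:anchor} gives $\Phi(\lambda,a)\ge Y^2\ge g(T)$ once $\lambda^2+t^2$ exceeds a constant. We may therefore assume that either $\sigma$ is bounded or $(\lambda,t)$ lies in a fixed disc. In both cases, there is a constant $A$ such that, for all the pairs $(\lambda,t)$ under consideration,
\[
\sum_iq_i\,\E\min\{\ell_i(\lambda m_i+ts_iG),A\}\ge S_T(\lambda,t)-\epsilon/8 .
\]
Since $\sigma$ is monotone, $\min\{\ell_i,A\}$ is first nonincreasing and then nondecreasing, so its total variation is at most $2A$. If $ts_i=0$, then $\sum_ja(j)\xi_{i,j}$ and $ts_iG$ both vanish. Otherwise, by the Berry--Esseen theorem, their distribution functions differ by at most
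\[
\frac{\sum_j|a(j)|^3\,\E|\xi_{i,1}|^3}{t^3s_i^3}\le\tau\,\frac{\E|\xi_{i,1}|^3}{s_i^3}.
\]
Integration by parts now gives $\Phi(\lambda,a)\ge S_T(\lambda,t)-\epsilon/8-O(A\tau)$, where the constant depends only on $T$. A small enough $\tau$ yields \eqref{eq:regular}.

We now fix the remaining constants, in this order:
\[
\phi=\frac{\min\{\epsilon,1\}}{4(1+Y^2)},\qquad\zeta=\frac{\phi^2\tau^4}{128},\qquad D=D(\zeta),\qquad\beta=\frac{\phi^2\tau^4}{1024D^4}.
\]
Given a Label Cover instance, let $d=1+R|V|$, and write the vectors of $\R^d$ as $(\lambda,(a_v)_{v\in V})$ with $a_v\in\R^R$. Let $\mathcal W$ be the subspace defined by
\begin{equation}\label{eq:fold}
\sum_{j\in\pi_{e,u}^{-1}(k)}a_u(j)=\sum_{j\in\pi_{e,v}^{-1}(k)}a_v(j)\qquad\text{for all }e=\{u,v\}\in E,\ k\in[R'].
\end{equation}
The orthogonal projection $\Pi$ onto $\mathcal W$ is a rational matrix that can be computed in polynomial time.

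To generate an example, draw a uniform vertex $v$, a type $i$ with probability $q_i$, and the variables $\xi_{i,1},\dots,\xi_{i,R}$. Let $x'$ have $m_i$ in its first coordinate, these variables in block $v$, and zeros elsewhere. The example is $(x,y)=(\Pi x'/C_0,\,y_i)$, where the constant integer $C_0$ bounds $\|x'\|$. There are $O(|V|)$ outcomes, and their probabilities have a common denominator of size $O(|V|)$. The distribution is therefore uniform on a list, with repetitions, of that size. For any $w\in\R^d$, writing $\Pi w/C_0=(\lambda,(a_v))\in\mathcal W$, we have
\begin{equation}\label{eq:avg}
L(w)=\frac1{|V|}\sum_{v\in V}\Phi(\lambda,a_v).
\end{equation}

Suppose that a labeling satisfies all edges. Take $\lambda=1$, and let $a_v$ be the coordinate vector of the label of $v$. Then \eqref{eq:fold} holds. Under $w^*=C_0(1,(a_v))$, the score of an example of type $i$ has the law of $Z_i$. Hence, $L(w^*)=c(T)$, $M(w^*)=b(T)$ and $\|w^*\|\le C_0\sqrt d$.

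Suppose now that no labeling satisfies more than a fraction $\zeta$ of the edges. Fix any point of $\mathcal W$, and let $V'$ be the set of vertices $v$ for which $a_v$ is not $\tau$-regular. We show that $|V'|<\phi|V|$. Assume otherwise, and for $v\in V'$ define
\[
J_v=\{j:|a_v(j)|\ge\tau\|a_v\|/2\},\qquad J_v'=\{j:|a_v(j)|\ge\tau\|a_v\|/(4D)\}.
\]
Then $1\le|J_v|\le4/\tau^2$ and $|J_v'|\le16D^2/\tau^2$. Call an edge $e$ inside $V'$ good if $\pi_{e,v}$ is injective on $J_v'$ at both of its endpoints $v$. By (b), a union bound over pairs of labels, and the regularity of the graph, at most $\beta(16D^2/\tau^2)^2|E|=\phi^2|E|/4$ edges inside $V'$ fail to be good. By (c), at least $\phi^2|E|/4$ edges are good.

Let $e=\{u,v\}$ be good, with $\|a_v\|\ge\|a_u\|$. Choose $j$ with $|a_v(j)|>\tau\|a_v\|$, and let $k=\pi_{e,v}(j)$. The other elements of $\pi_{e,v}^{-1}(k)$ lie outside $J_v'$. By (a), they contribute at most $\tau\|a_v\|/4$ in absolute value to \eqref{eq:fold}. Thus, both sides of \eqref{eq:fold} have absolute value at least $3\tau\|a_v\|/4\ge3\tau\|a_u\|/4$. On the side of $u$, the indices outside $J_u'$ contribute at most $\tau\|a_u\|/4$, and at most one index lies in $J_u'$. Such an index $j'$ must therefore exist and must satisfy $|a_u(j')|\ge\tau\|a_u\|/2$. We have found $j\in J_v$ and $j'\in J_u$ with the same projection.

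Now label each $v\in V'$ with an independent uniform element of $J_v$. Each good edge is satisfied with probability at least $\tau^4/16$. The expected fraction of satisfied edges is then at least $\phi^2\tau^4/64>\zeta$, a contradiction. Hence $|V'|<\phi|V|$. Since $\Phi\ge0$ and $g(T)\le Y^2$, \eqref{eq:regular} and \eqref{eq:avg} give
\[
L(w)\ge g(T)-\epsilon/4-\phi Y^2\ge\Psi(c,b)-\epsilon ,
\]
as required. $\Box$

\section{Examples}\label{sec:examples}
In this section, we evaluate the threshold and compare it with the earlier guarantees. Since $\Psi$ is defined through scalar random variables, all of the calculations are one dimensional.

In the first case, we consider activations that saturate on one side. Suppose that $\sigma$ is bounded below and that $y_0=\sigma(z_0)$ lies in $\cY$ and exceeds $\sigma(0)$ for some rational $z_0>0$. The ReLU and the sigmoid with $\cY=[0,1]$ are of this kind. We show that
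\begin{equation}\label{eq:sqrt}
\Psi(c,b)=\Theta\big(\min\{1,\sqrt{bc}\}\big)\qquad\text{for }0<c\le b .
\end{equation}
Thus, a proper learner cannot improve on the order $\sqrt{b\OPT}$ obtained in \cite{gollakota}, in either $b$ or $\OPT$, even when it knows the activation.

For the upper bound, monotonicity, the Lipschitz property and $\E(Z_i-m_i)=0$ give
\[
\E\big(\sigma(Z_i)-\sigma(m_i)\big)^2\le\E\big[(\sigma(Z_i)-\sigma(m_i))(Z_i-m_i)\big]=\E\big[(\sigma(Z_i)-y_i)(Z_i-m_i)\big].
\]
By the Cauchy--Schwarz inequality, the average of the right side over the types is at most $\sqrt{bc}$. Hence, $S_T(1,0)\le2c+2\sqrt{bc}$. For the lower bound, take a rational $p$ between $\frac14\sqrt{c/b}$ and $\frac12\sqrt{c/b}$. Consider a type with label $y_0$ for which $Z=z_0$ with probability $1-p$, and $Z=-z_0(1-p)/p$ otherwise. Give it the weight $f$, and give the remaining weight to the null template. Then $c(T)=O(fp)$ and $b(T)=O(f/p)$, so both constraints hold for some $f=\Theta(\min\{1,\sqrt{bc}\})$. Since $\E Z=0$, every Gaussian score for this type is nonpositive with probability at least $1/2$. This gives $g(T)\ge f(y_0-\sigma(0))^2/2$ and proves \eqref{eq:sqrt}.

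In the second case, we consider bi-Lipschitz activations, whose difference quotients lie in $[1/\kappa,1]$. Define
\[
\rho(\sigma)=\sup_{T:\,c(T)>0}\frac{g(T)}{c(T)},\qquad K=\frac{(\kappa+1)^2}{4\kappa}.
\]
We first show that $g(T)\le Kc(T)$ for every $T$. This is a form of the Kantorovich inequality. We derive it as in the analysis of a sigmoid mixture in \cite{donmez}, by maximizing over the residual of the comparator and bounding a quadratic in an unknown gain. For one type, let $r=\sigma(m)-y$ and $r_*=\sigma(Z)-y$. Then $m-Z=k(r-r_*)$ for a random $k\in[1,\kappa]$. With $\mu=(\kappa+1)/\kappa$,
\[
r^2-Kr_*^2-\mu r(m-Z)\le r^2\Big(1-\mu k+\frac{\mu^2k^2}{4K}\Big)=r^2\,\frac{(k-1)(k-\kappa)}{\kappa}\le0 .
\]
Taking expectations gives $r^2\le K\E r_*^2$, so that $S_T(1,0)\le Kc(T)$.

It follows that $\rho(\sigma)\le K$ and $\Psi(c,b)\le\rho(\sigma)c$. By Theorem~1, the error $\rho(\sigma)\OPT+\epsilon$ is attainable in polynomial time. Conversely, for $0\le\rho'<\rho(\sigma)$, some template has $c(T)>0$ and $g(T)>\rho'c(T)$. Theorem~2, applied with $c=c(T)$ and $b=b(T)+1$, excludes the guarantee $\rho'\OPT+\epsilon$. Hence, unless $\mathrm{NP}=\mathrm{RP}$, the number $\rho(\sigma)$ is exactly the best approximation factor for proper learning.

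In the third case, we estimate this factor for the leaky ReLU $\sigma(z)=\max\{z,\alpha z\}$, where $\alpha=1/\kappa<1$ is rational and $\cY=[-1,1]$.\\

\noindent{\bf Lemma:} The optimal factor $\rho$ for the leaky ReLU satisfies
\begin{equation}\label{eq:all}
\Big(1-\frac{(\kappa-1)^2}{\pi(\kappa^2+1)}\Big)K\ \le\ \rho\ \le\ 1+0.93\,(K-1)
\end{equation}
for all $\kappa>1$. For $\kappa^2<8/\pi$, it also satisfies
\begin{equation}\label{eq:near}
\frac{(\kappa-1)^2}{(8-\pi)(\kappa^2+1)}\ \le\ \rho-1\ \le\ \frac{(\kappa-1)^2}{16-2\pi\kappa^2}.
\end{equation}

For the common slope $\alpha=0.01$, the bounds \eqref{eq:all} place the optimal factor between $17.5$ and $23.8$, whereas the factor in \cite{gollakota} is $100$. As $\kappa\to1$, both sides of \eqref{eq:near} are asymptotic to $(\kappa-1)^2/(16-2\pi)$.\\

\noindent{\bf Proof:} We begin with the lower bounds. For a symmetric variable $X$, we have $\E\sigma(X)=A_1\E|X|$ and $\E\sigma(X)^2=A_2\E X^2$, where $A_1=(1-\alpha)/2$ and $A_2=(1+\alpha^2)/2$. Put
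\[
\omega=\frac{A_1^2}{A_2}=\frac{(\kappa-1)^2}{2(\kappa^2+1)}.
\]
All types below have mean zero, so $\lambda$ plays no role.

For \eqref{eq:all}, let $z_1=(\kappa-1)/(\kappa+1)$ and take a single type with label $1$ and
\begin{equation}\label{eq:twopoint}
\Pr(Z=z_1)=\frac{\kappa}{\kappa+1},\qquad\Pr(Z=-\kappa z_1)=\frac1{\kappa+1}.
\end{equation}
Here $\E\sigma(Z)=\E\sigma(Z)^2=z_1^2$, so $c(T)=1-z_1^2=1/K$. Moreover,
\[
g(T)=\min_{u\ge0}\big(1-2A_1\sqrt{2/\pi}\,u+A_2u^2\big)=1-2\omega/\pi ,
\]
which gives the lower bound in \eqref{eq:all}.

For \eqref{eq:near}, take a rational $q\in(1/2,1)$, an integer $k\ge1$ and $u=qA_1/A_2$. The first type has weight $q$ and label $1$, and $Z=\pm u$ with equal probabilities. The second has weight $1-q$ and label $-1$, and $Z$ takes each of the values $\pm ku$ with probability $1/(2k^2)$ and is zero otherwise. Both variances equal $u^2$. Thus, $g(T)=1-(2/\pi)(2q-1)^2\omega$, while $c(T)\to1-q^2\omega$ as $k\to\infty$. Therefore,
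\[
\rho-1\ge\omega\big(q^2-(2/\pi)(2q-1)^2\big).
\]
As $q\to4/(8-\pi)$, the right side tends to $2\omega/(8-\pi)$, which is the lower bound in \eqref{eq:near}.

For the upper bounds, we use $\lambda=1$ and a value of $t$ that depends only on $\kappa$, so it suffices to treat one type. Let $Z$ have mean $m$ and standard deviation $s>0$, the case $s=0$ being trivial. Let $X=m+tsG$ and $\Delta=\E\sigma(X)-\E\sigma(Z)$. For $\rho_0>1$ and any $r$, we have $(r+\Delta)^2\le\rho_0r^2+\rho_0\Delta^2/(\rho_0-1)$. Splitting each error into a squared bias and a variance, we see that $\E(\sigma(X)-y)^2\le\rho_0\E(\sigma(Z)-y)^2$ holds for all $y$ if
\begin{equation}\label{eq:suff}
\frac{\Delta^2}{\rho_0-1}+\frac{\Var\sigma(X)}{\rho_0}\le\Var\sigma(Z).
\end{equation}
The slopes of $\sigma$ give $\Var\sigma(X)\le t^2s^2$ and $\Var\sigma(Z)\ge\alpha^2s^2$. Write $Z_\pm$ for the positive and negative parts of $Z$. Let $n_Z=\min\{\E Z_+,\E Z_-\}$, and define $n_X$ in the same way. Then $\E|Z|=|m|+2n_Z$ and $\Delta=(1-\alpha)(n_X-n_Z)$. Since $n_X=\E(tsG-|m|)_+$ is convex and decreasing in $|m|$, with slope $-1/2$ at zero,
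\begin{equation}\label{eq:nx}
(e-|m|/2)_+\le n_X\le e,\qquad\text{where }e=ts/\sqrt{2\pi}.
\end{equation}

For \eqref{eq:near}, take $t=\sqrt{\pi/8}$, and assume $s=1$ by homogeneity. Then $n_X-n_Z\le e=1/4$. In the other direction,
\[
2(n_Z-n_X)\le\sqrt{1+m^2}-f(m),\qquad\text{where }f(m)=\E|m+tG|.
\]
For $|m|\ge3/4$, the right side is at most $1/2$ because $f(m)\ge|m|$. For $|m|\le3/4$, we use $f(0)=1/2$, $f'(0)=0$ and $f''(m)=(4/\pi)\exp(-4m^2/\pi)\ge4/\pi-16m^2/\pi^2$ to get
\[
f(m)\ge\frac12+\frac{2m^2}\pi-\frac{4m^4}{3\pi^2}\ge\frac12+\frac{m^2}2\ge\sqrt{1+m^2}-\frac12 .
\]
Thus $|\Delta|\le(1-\alpha)/4$. Condition \eqref{eq:suff} then holds with $\rho_0-1=(1-\alpha)^2/(16\alpha^2-2\pi)$, which is the upper bound in \eqref{eq:near}.

For \eqref{eq:all}, take $t=\alpha\sqrt K/2$ and $\rho_0=1+0.93(K-1)\ge0.93K$. Define $Q>0$ and $\chi$ by
\[
\Var\sigma(Z)=4\alpha Q^2,\qquad\chi=s\sqrt\alpha/Q\in(0,2].
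\]
Since $K-1=(1-\alpha)^2/(4\alpha)$, condition \eqref{eq:suff} follows from
\begin{equation}\label{eq:goal}
\frac{(n_Z-n_X)^2}{Q^2}+\frac{\chi^2}{16}\le0.93 .
\end{equation}
Here, $e/Q=\chi(1+\alpha)/(4\sqrt{2\pi})$ lies between $0.099\chi$ and $0.2\chi$. If $n_X\ge n_Z$, the left side of \eqref{eq:goal} is at most $0.16+0.25$. Assume therefore that $n_Z>n_X$, and put
\[
P=\E Z_+\,\E Z_-=n_Z(n_Z+|m|)>0,\qquad \psi=\Var Z_-\le s^2 .
\]
The covariance of $Z_+$ and $Z_-$ is $-P$, so $\Var Z_+\ge P^2/\psi$. Hence,
\[
4\alpha Q^2=\Var Z_++\alpha^2\psi+2\alpha P\ge\big(P/\sqrt\psi+\alpha\sqrt\psi\big)^2 ,
\]
which gives $P\le Q^2-(Q-\sqrt{\alpha\psi})^2$. If $\chi\le0.6$, then $\sqrt{\alpha\psi}\le0.6Q$ and $n_Z^2\le P\le0.84Q^2$, so \eqref{eq:goal} holds. If $\chi\ge0.6$, we use $n_Z=\sqrt{P+m^2/4}-|m|/2$, the bound $P\le Q^2$ and \eqref{eq:nx} to obtain
\[
n_Z-n_X\le\sqrt{P+m^2/4}-\max\{|m|/2,\,e\}\le\sqrt{Q^2+e^2}-e .
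\]
The last expression is decreasing in $e$. The left side of \eqref{eq:goal} is therefore at most
\[
\Big(\sqrt{1+(0.099\chi)^2}-0.099\chi\Big)^2+\frac{\chi^2}{16}.
\]
This function of $\chi$ is convex. It is below $0.92$ at $\chi=0.6$ and below $0.93$ at $\chi=2$, which proves \eqref{eq:goal}. $\Box$\\

The law \eqref{eq:twopoint} also separates our algorithm from the usual approach. Consider the scalar data $x=Z/\kappa$ and $y=1$. Since $\E x=0$, Jensen's inequality shows that $w=0$ minimizes every surrogate loss that is convex in the score. It is the unique minimizer when the surrogate is strictly convex, as the matching loss is. Its squared error is $1$, whereas $w=\kappa$ has error $1/K$. Hence, minimizing such a surrogate cannot guarantee a factor below $K$. By \eqref{eq:all}, the algorithm of Table~\ref{tab:alg} does so for every $\kappa>1$.

\section{Conclusion}\label{sec:conclusion}
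We determined the smallest squared error that can be guaranteed in polynomial time when a single neuron is fitted to an arbitrary distribution, assuming $\mathrm{NP}\ne\mathrm{RP}$. For each activation considered, this error is $\Psi(c,b)$, and one algorithm attains it for all $c$ and $b$. For saturating activations, the result shows that the known square root guarantee has the best possible order for proper learners. For bi-Lipschitz activations, it identifies the optimal approximation factor and improves the known one. The characterization is variational, and we have explicit bounds and asymptotics for it but no closed form. Our lower bound concerns learners that output a neuron with the given activation. The corresponding thresholds for improper learners and for an unknown activation remain open.

\end{document}
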